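# Gradient Descent Solves Nonlinear Tomographic Reconstruction at Every Signal Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raw computed tomography data depend exponentially on the unknown densities, so fitting them by least squares is a nonconvex problem. In a Gaussian model, Fridovich-Keil et al. proved that gradient descent recovers a signal of dimension $n$ and norm $R$, using numbers of measurements and iterations that are exponential in $R$. Later methods, which abandon the least-squares loss, reach relative error $\varepsilon$ with $O(R^4n)$ measurements and $O(R^4\log(1/\varepsilon))$ iterations. We prove that gradient descent on the original loss succeeds with any $m\ge Cn$ measurements, whatever the norm, in $O((1+R)^2e^{CRn/m}\log(1/\varepsilon))$ iterations. A rank-one correction of the gradient removes the factor $(1+R)^2$. For large $R$ it needs only $O(Rn)$ measurements and $O(\log(R/\varepsilon))$ iterations, and it tolerates adversarial noise. We also prove lower bounds on the local convergence rates and on the noise amplification, which match up to numerical constants, including the one in the exponent.

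## I. Introduction

A computed tomography (CT) scanner records the fraction of an X-ray beam that is absorbed along each of many rays. By the Beer–Lambert law this fraction is $1-\exp(-a_i^\top x)$, where $x\in\mathbb R^n$ lists the voxel densities and $a_i$ describes ray $i$. A logarithm turns the data into linear equations, but it magnifies errors on nearly opaque rays, such as those crossing a metal implant.

Fridovich-Keil, Valdivia, Wetzstein, Recht and Soltanolkotabi [1] therefore fit the raw data by least squares, and analyzed gradient descent for Gaussian $a_i$. Write $R=\|x\|$. Their main theorem requires on the order of $e^{cR}n/R^2$ measurements and gives the contraction factor $1-ce^{-10R}$. Both bounds are prohibitive for the dense objects that motivate the approach. Two later papers [2], [3] reduced the dependence on $R$ by replacing the loss.

We keep the loss and determine how the speed of gradient descent depends on $n$, $R$ and the number of measurements $m$. The governing quantity is $Rn/m$. For large $R$, about $m/R$ rays have attenuation $a_i^\top x$ between $0$ and $1$, and these rays respond strongly to the signal. If they outnumber the unknowns, no exponential factor appears. Otherwise reconstruction must rely on rays with attenuation of order $Rn/m$, whose response is exponentially weak.

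Our contributions are as follows.

- Gradient descent from the origin converges geometrically once $m\ge Cn$, with $C$ independent of the signal. The rate is polynomial in $R$ already for $m$ of order $Rn/\log R$, and the step sizes require no knowledge of $R$.
- With one extra inner product per iteration, the contraction factor becomes a numerical constant as soon as $m$ is of order $(1+R)n$. This iteration is stable under arbitrary noise.
- Both rates, and the noise amplification, are sharp up to constants in the sense of Theorem 4.

**Table I.** Guarantees for relative error $\varepsilon\le1/2$ and $R\ge2$, up to constant factors.

| Method | Measurements | Iterations |
|---|---|---|
| Gradient descent [1] | $e^{cR}n/R^2$ | $e^{10R}\log(1/\varepsilon)$ |
| Polyak steps on the $\ell_1$ loss [2] | $R^4n$ | $R^6\log(1/\varepsilon)$ |
| Extragradient [3] | $n$ | $R^4e^{24R}\log(1/\varepsilon)$ |
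| Extragradient [3] | $R^4n$ | $R^4\log(1/\varepsilon)$ |
| Gradient descent (Theorem 1) | any $m\ge Cn$ | $R^2e^{CRn/m}\log(1/\varepsilon)$ |
| Rank-one correction (Theorem 2) | any $m\ge Cn$ | $\log R+e^{CRn/m}\log(1/\varepsilon)$ |
| Rank-one correction (Theorem 2) | $Rn$ | $\log(R/\varepsilon)$ |

## II. Problem formulation

We use the model of [1]. Let $n\ge2$, fix $x\in\mathbb R^n\setminus\{0\}$, and let $R=\|x\|$ be its Euclidean norm. For independent $a_1,\dots,a_m\sim\mathcal N(0,I_n)$ we observe
$$y_i=f(a_i^\top x),\qquad f(t)=1-e^{-\max(t,0)}.$$
The loss and its gradient are
$$\mathcal L(z)=\frac1{2m}\sum_{i=1}^m\big(f(a_i^\top z)-y_i\big)^2,\qquad \nabla\mathcal L(z)=\frac1m\sum_{i=1}^m f'(a_i^\top z)\big(f(a_i^\top z)-y_i\big)a_i,$$
with the convention $f'(0)=1/2$ from [1]. The letters $c,C$ denote positive numerical constants that may change between occurrences.

We start at $z_0=0$, take $z_1=-7\nabla\mathcal L(0)$, and continue for $t\ge1$ with
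$$z_{t+1}=z_t-\mu\,(1+\|v_t\|)\,(I+\beta v_tv_t^\top)\nabla\mathcal L(z_t),\tag{1}$$
where $\beta\in\{0,1\}$ and
$$v_t=z_{\min(t,\tau)},\qquad \tau=\min\{t\ge1:\ 1+\|z_t\|\ge\rho\}.$$
For $\beta=0$ this is ordinary gradient descent. Its step size grows with the norm of the iterate until time $\tau$ and then stays fixed. For $\beta=1$ the step is also lengthened in the direction $v_t$.

The threshold $\rho$ may be any number, possibly depending on the data, such that
$$\frac{c_1}{20}\Gamma\le\rho\le c_1\Gamma,\qquad \Gamma=\min\Big(1+R,\ \frac mn\Big).\tag{2}$$
Here $c_1$ is a numerical constant fixed in the proof.

## III. Global convergence at every signal norm

Our first theorem differs from the algorithm of [1] only in its step sizes. The proof is in Appendix A.

**Theorem 1.** *There are positive numerical constants $c_0,c_1,c,C$ with the following property. Suppose that*
$$m\ge Cn.$$
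*Run (1) with $\beta=0$, $0<\mu\le c_0$ and $\rho$ as in (2). With probability at least $1-Ce^{-cn}$, we have $\tau\le C(1+R)^2/\mu$ and*
$$\|z_t-x\|^2\le\Big(1-\frac{c\mu}{(1+R)^2}\,e^{-CRn/m}\Big)^{t-\tau}R^2\qquad\text{for all }t\ge\tau.$$

The measurement requirement of [1] diverges both as $R\to\infty$ and as $R\to0$. Here it does not involve $R$, and additional measurements buy speed. For large $R$, taking $m\ge Rn/\log R$ gives $R^{O(1)}\log(1/\varepsilon)$ iterations, and taking $m\ge Rn$ gives $O(R^2\log(1/\varepsilon))$.

A valid threshold can be read off the data. Let $N$ count the indices with $0<y_i\le1-1/e$. This count is binomial with success probability $\pi_0=\mathbb P(0<g\le1/R)$, where $g$ is standard normal, and $1/3\le(1+R)\pi_0\le1$. By Bernstein's inequality, $|N-m\pi_0|\le(n+m\pi_0)/2$ with probability at least $1-2e^{-cn}$. In that case $m/(n+N)\in[\Gamma/3,6\Gamma]$, so
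$$\rho=\frac{c_1m}{6(n+N)}$$
satisfies (2).

## IV. Global convergence at a norm-free rate

The factor $(1+R)^2$ comes from a single direction. The matrix $\mathbb E[f'(a^\top z)^2aa^\top]$ has an eigenvalue of order $(1+\|z\|)^{-3}$ along $z$, while its other eigenvalues are of order $(1+\|z\|)^{-1}$. Up to constants, its inverse is $(1+\|z\|)(I+zz^\top)$. This suggests taking $\beta=1$.

**Theorem 2.** *Under the assumptions of Theorem 1, run (1) with $\beta=1$. With probability at least $1-Ce^{-cn}$, we have $\tau\le C\log(2+R)/\mu$ and*
$$\|z_t-x\|^2\le C\big(1-c\mu\,e^{-CRn/m}\big)^{t-\tau}R^2\qquad\text{for all }t\ge\tau.$$

Appendix A proves this together with Theorem 1. If $m\ge C(1+R)n$ and $\mu=c_0$, then relative error $\varepsilon$ is reached after $O(\log((2+R)/\varepsilon))$ iterations. Each costs one gradient evaluation and $O(n)$ further operations. All iterations use the same measurements.

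## V. Noisy results

With exact data and exact arithmetic, one could take logarithms on the rays with $y_i>0$ and solve a linear system. It is therefore important that our guarantee survives perturbations. Suppose that we observe $y_i+\xi_i$, and put $\sigma=\|\xi\|/\sqrt m$. The noise $\xi$ may depend on $x$ and on the $a_i$.

**Theorem 3.** *There is a numerical constant $C_2$ such that the following holds under the assumptions of Theorem 2, with probability at least $1-Ce^{-cn}$. For every $\xi$ satisfying*
$$\Delta:=C_2(1+R)^{3/2}e^{C_2Rn/m}\sigma\le R,$$
*the iteration with $\beta=1$, run on the noisy data, has $\tau\le C\log(2+R)/\mu$ and*
$$\|z_t-x\|^2\le C\big(1-c\mu\,e^{-CRn/m}\big)^{t-\tau}R^2+\Delta^2\qquad\text{for all }t\ge\tau.$$

The proof is in Appendix B. The condition on $\xi$ asks only that the error floor be no larger than the signal. For $m\ge C(1+R)n$ the floor is $O((1+R)^{3/2}\sigma)$, compared with $O(e^{5R}\sigma)$ in [1]. In this theorem (2) is an assumption, which can be met if $1+R$ is known within a factor of four. We do not claim that the counting rule of Section III is robust to noise.

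## VI. Sharpness of the bounds

Almost surely the noiseless loss is smooth near $x$. Let $H=\nabla^2\mathcal L(x)$. An iteration $z\mapsto z-\mu M\nabla\mathcal L(z)$ has Jacobian $I-\mu MH$ at $x$, whose spectral radius is the worst-case local contraction factor.

**Theorem 4.** *Let $m\ge n$ and $R\ge1$. With probability at least $1-Ce^{-cn}$, the following statements hold.*

*(a) For every $\mu>0$, the spectral radius of $I-\mu H$ is at least $1-CR^{-2}e^{-Rn/(4m)}$.*

*(b) For every $\mu>0$ and $v\in\mathbb R^n$, the spectral radius of $I-\mu(I+vv^\top)H$ is at least $1-Ce^{-Rn/(4m)}$.*

*(c) For every sufficiently small $\sigma>0$, there is a signal $x'$ with*
$$\frac1m\sum_{i=1}^m\big(f(a_i^\top x')-y_i\big)^2\le\sigma^2\qquad\text{and}\qquad\|x'-x\|\ge cR^{3/2}e^{Rn/(4m)}\sigma.$$

The proof is in Appendix C. Parts (a) and (b) match Theorems 1 and 2. In part (c), no estimator can distinguish $x$ from $x'$ at noise level $\sigma$, which matches Theorem 3. In particular, $Rn/\log R$ is the order of the number of measurements needed for the conditioning to be polynomial in $R$.

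## VII. Related work

*Tomographic reconstruction.* The model, the loss, and the use of a special first step followed by a correlation inequality come from [1]. Charisopoulos and Willett [2] gave the first bounds polynomial in $R$, using a nonsmooth loss. Lou, Verchand, Fridovich-Keil and Pananjady [3] solve a monotone variational inequality instead. They showed that $O(n)$ measurements suffice for their method, and observed a tradeoff between data and computation at the two sample sizes in Table I. Their theory also covers polychromatic sources and nonnegative measurement vectors, which ours does not. Chen and Pananjady [4] study injectivity and hardness for several materials.

*Learning from saturating measurements.* For a monotone activation, every sample contributes a nonnegative term to the correlation between gradient and error. Yehudai and Shamir [5] and Frei, Cao and Gu [6] exploit this for a single neuron. Our Lemma 5 combines that observation with a small-ball count in the spirit of Mendelson [7]. A phase of norm growth followed by local refinement appears in the single-index analysis of Kovačević et al. [8].

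The curvature scales $R^{-1}$ and $R^{-3}$, and the sample size $Rn$, are known in logistic regression from Kuchelmeister and van de Geer [9] and Chardon, Lerasle and Mourtada [10]. Our weighted norms follow that geometry. For the convex logistic loss, Chen and Mazumdar [11] prove a local rate $1-c/R^2$ with step size of order $R$, given at least order $R^7n$ samples. The choice $\beta=1$ approximates Amari's natural gradient [12], and treating length and direction separately also underlies weight normalization [13].

## VIII. Discussion

The raw least-squares loss is much better behaved on dense signals than earlier bounds suggested. Its exponential ill-conditioning is governed by $Rn/m$, and the remaining polynomial factor lies in one direction that the iterates themselves identify.

Several questions remain. We have not optimized constants, and those in the exponents of our upper and lower bounds differ. Theorem 4(a) and (b) concern the local behavior of fixed iterations, so they do not exclude gains from momentum or varying steps. We have not treated regularized reconstruction or ray-structured measurement vectors.

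## Appendix A. Proof of Theorems 1 and 2

### A.1 Proof outline

**Step I: Estimates at every scale.** At a point of norm about $s$ that is well aligned with $x$, only about $m/s$ rays matter. We prove smoothness, concentration and correlation bounds for all dyadic $s$ up to a small multiple of $m/n$.

**Step II: The first iteration.** The point $z_1$ is nearly parallel to $x$.

**Step III: Growth along the signal.** Until time $\tau$, the iterates grow while staying in a tube of constant width around the line through $x$.

**Step IV: Geometric convergence.** After time $\tau$, monotonicity of the loss confines the iterates to a narrow cone, where the correlation bound gives the rate.

*Notation.* Let $u=x/R$. For $d\in\mathbb R^n$ write $d_\parallel=u^\top d$ and $d_\perp=d-d_\parallel u$. For $s\ge1$ define a norm and its dual by
$$\|d\|_s^2=\|d_\perp\|^2+d_\parallel^2/s^2,\qquad \|d\|_{s,*}^2=\|d_\perp\|^2+s^2d_\parallel^2.$$
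For a standard Gaussian vector $a$, put $g=a_\parallel$, $b=a_\perp$, $p=a^\top z$, $q=Rg$ and $y=f(q)$. A subscript $i$ refers to $a=a_i$. Let $h=z-x$, and set
$$D(z)=\langle\nabla\mathcal L(z),h\rangle,\qquad Q_z(d)=\frac1m\sum_ie^{-|p_i|}(a_i^\top d)^2,$$
$$\mathcal C_s=\{z:\ z_\parallel\ge s/8,\ \ \|z_\perp\|\le16z_\parallel/s\}.$$
The population gradient is $G(z)=\mathbb E[\psi a]$, where $\psi=f'(p)(f(p)-y)$.

*Standard tools.* Besides Bernstein's inequality, the bounded differences inequality and Gaussian concentration for Lipschitz functions, we use three facts.

1. If two bounded Gaussian processes have equal means and $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\sup X\le\mathbb E\sup Y$ (Sudakov–Fernique, [14, Theorem 2.2.3]).
2. For $N$ i.i.d. samples and a class of sets of VC dimension $V$, the expected uniform deviation of empirical from true probabilities is at most $C\sqrt{V/N}$ [15, Theorem 8.3.23]. Intersections of at most six open or closed affine halfspaces in $\mathbb R^n$ have $V\le Cn$ [16].
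3. For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [17].

By the third fact, we may assume that
$$Q_z(d)\le9\|d\|^2\qquad\text{for all }z,d.\tag{3}$$

### A.2 Step I: Estimates at every scale

The first lemma is deterministic. It uses the identity
$$\nabla\mathcal L(z)=\frac1m\sum_i\omega_i(a_i^\top h)a_i,\qquad \omega_i=f'(p_i)\int_0^1f'\big(q_i+\theta(p_i-q_i)\big)d\theta\in[0,e^{-|p_i|}].\tag{4}$$

**Lemma 1.** *For all $z$ and $d$,*
$$\langle\nabla\mathcal L(z),d\rangle^2\le\min\{D(z),2\mathcal L(z)\}\,Q_z(d),\tag{5}$$
$$\mathcal L(z+d)\le\mathcal L(z)+\langle\nabla\mathcal L(z),d\rangle+\max_{0\le\theta\le1}Q_{z+\theta d}(d).\tag{6}$$

*Proof.* For (5), apply Cauchy–Schwarz to (4) and to the definition of the gradient.

For (6), let $\ell(p)=(f(p)-y)^2/2$ with $y\in[0,1]$. Then $\ell''=0$ for $p<0$, and $\ell''=2e^{-2p}-(1-y)e^{-p}\le2e^{-p}$ for $p>0$. At zero, $\ell'$ jumps downward from $0$ to $-y$, and the conventional value $-y/2$ lies between these. Hence
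$$\ell(p+t)\le\ell(p)+\ell'(p)t+2t^2\int_0^1(1-\theta)e^{-|p+\theta t|}d\theta.$$
Averaging over the measurements gives (6). ∎

**Lemma 2 (smoothness).** *There is a numerical constant $C_*\ge1$ with the following property. Fix a real number $s\in[1,m/n]$. With probability at least $1-2e^{-cm/s}$, all $z\in\mathcal C_s$ and $d\in\mathbb R^n$ satisfy*
$$Q_z(d)\le C_*\|d\|_s^2/s,\qquad\text{and, if }s\le R,\qquad\mathcal L(z)\le C_*/s.$$
*The first bound also holds for $\mathbb E\,Q_z(d)$.*

*Proof.* Let $k_i=s|g_i|$. Its density is at most $1/s$, so $\mathbb Ee^{-k_i/64}\le64/s$. By Bernstein's inequality,
$$\sum_ie^{-k_i/64}\le128\,m/s\tag{7}$$
with probability at least $1-e^{-cm/s}$. Condition on $g_1,\dots,g_m$ satisfying (7). For $w\perp u$ with $\|w\|\le1$, put $T_i(w)=(|b_i^\top w|-k_i/64)_+$, and let
$$W=\sup_w\Big(\sum_iT_i(w)^2\Big)^{1/2}=\sup_{w,\ \|\alpha\|\le1}\sum_i\Big(\alpha_ib_i^\top w-\frac{|\alpha_i|k_i}{64}\Big).$$
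We have $\|\alpha w^\top-\alpha'w'^\top\|_F^2\le2\|\alpha-\alpha'\|^2+2\|w-w'\|^2$. The Sudakov–Fernique inequality thus lets us replace the bilinear term by $\sqrt2(\gamma^\top\alpha+\gamma'^\top w)$, with independent standard Gaussian vectors $\gamma,\gamma'$. This yields
$$\mathbb EW\le\sqrt{2n}+\Big(\sum_i\mathbb E\big(\sqrt2|\gamma_i|-k_i/64\big)_+^2\Big)^{1/2}\le C\sqrt{m/s},$$
where we used $t_+^2\le2e^t$, (7) and $n\le m/s$. Since $W$ is a 1-Lipschitz function of $(b_i)$, we get $W^2\le Cm/s$ with probability at least $1-e^{-m/(2s)}$.

Any $z\in\mathcal C_s$ equals $\lambda(su/8+2w)$ for some $\lambda\ge1$ and some $w$ as above. For each $i$ there are two possibilities.

- If $|b_i^\top w|\le k_i/32$, then $p_i$ has the sign of $g_i$ and $|p_i|\ge k_i/16$.
- Otherwise, $k_i\le64\,T_i(w)$.

For $\|d\|_s\le1$ we also have $|a_i^\top d|\le2k_i+T_i(d_\perp)$. In both cases, therefore,
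$$e^{-|p_i|}(a_i^\top d)^2\le C\big(e^{-k_i/64}+T_i(w)^2+T_i(d_\perp)^2\big).$$
Summing proves the bound on $Q_z(d)$. For fixed $z,d$, each term on the right has expectation at most $C/s$, which proves the population bound.

Finally, let $s\le R$, so that $|q_i|\ge k_i$. In the first case $|f(p_i)-y_i|\le e^{-k_i/16}$. In the second, $(f(p_i)-y_i)^2\le1\le e^{1-k_i}+k_i^2$. Either way, the squared residual is at most $C(e^{-k_i/64}+T_i(w)^2)$. Summing bounds the loss. ∎

Let $B$ be a large constant, chosen below, and define
$$\mathcal S=\{1,2,4,\dots\}\cap[1,\ m/(B^5n)].$$
Since $\sum_{s\in\mathcal S}e^{-cm/s}\le Ce^{-cn}$, Lemma 2 holds for all $s\in\mathcal S$ simultaneously with probability at least $1-Ce^{-cn}$. The constants in Lemmas 2–6 do not depend on $B$, provided that $B$ exceeds a numerical constant.

**Lemma 3 (counting rays).** *With probability at least $1-Ce^{-cn}$, the following holds for all $s\in\mathcal S$. If $K$ is the intersection of the slab $\{a:s|g|\le B\}$ with at most six halfspaces, then*
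$$\Big|\frac{\#\{i:a_i\in K\}}m-\mathbb P(a\in K)\Big|\le\frac C{B^2s}.$$

*Proof.* Fix $s$ and put $j=m/(B^5s)\ge n$. The slab has probability $\pi_s\le B/s$. Let $N_s$ be the number of samples in it. With probability at least $1-2e^{-j}$,
$$|N_s-m\pi_s|\le C(\sqrt{m\pi_sj}+j)\le Cm/(B^2s),$$
and then $N_s\le CBm/s$.

Conditionally on which samples lie in the slab, those samples are i.i.d. The VC bound and bounded differences show that, with probability at least $1-e^{-j}$, every count is within $C\sqrt{N_sj}\le Cm/(B^2s)$ of $N_s\mathbb P(a\in K)/\pi_s$. Combine the two estimates and sum the failure probabilities over $s\in\mathcal S$. ∎

From now on we work on the events of Lemmas 2 and 3.

**Lemma 4 (gradient concentration).** *For $s\in\mathcal S$ and $z\in\mathcal C_s$,*
$$\|\nabla\mathcal L(z)-G(z)\|_{s,*}\le C/(Bs).$$

*Proof.* Let $\|d\|_s\le1$, $X=a^\top d$ and $k=s|g|$. Let $\bar X$ be $X$ clipped to $[-B,B]$. Since $|\psi|\le e^{-|p|}$,
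$$\big|\psi X-\psi\bar X\mathbf 1_{\{k\le B\}}\big|\le e^{-|p|}(X^2+|X|k)/B.$$
Here $k=|a^\top(su)|$ and $\|su\|_s=1$. By Lemma 2, the empirical and population means of the right side are both at most $C/(Bs)$.

Splitting $\bar X$ into positive and negative parts writes $\psi\bar X/B$ as a signed sum of four products $F_1F_2F_3$, with
$$F_1=f'(p),\qquad F_2\in\{f(p),f(q)\},\qquad F_3=\bar X_\pm/B.$$
Each factor is a $[0,1]$-valued function of one linear form in $a$, and its superlevel sets are intervals in that form. Thus
$$F_1F_2F_3=\int_{[0,1]^3}\mathbf 1\{F_1>t_1,\ F_2>t_2,\ F_3>t_3\}\,dt$$
is an average of indicators of intersections of at most six halfspaces. By Lemma 3, the empirical and population means of $\psi\bar X\mathbf 1_{\{k\le B\}}$ differ by at most $4B\cdot C/(B^2s)$. ∎

In the next two proofs, $w$ is a unit vector orthogonal to $u$ such that $z_\perp=\|z_\perp\|w$.

**Lemma 5 (correlation).** *Let $s\in\mathcal S$. If $z\ne0$ and $z_\parallel\ge-\|z_\perp\|$, then*
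$$D(z)\ge\frac cs\,e^{-10\|z\|_s-4R/s}\,\|h\|_s^2.$$

*Proof.* Assume $h\ne0$. Since $h_\perp=z_\perp$, the ratio $a^\top h/\|h\|_s$ is the inner product of $(sg,b^\top w)$ with a unit vector in the plane. On the square $[1,2]\times[3,4]$, the pair $(sg,b^\top w)$ has density at least $c/s$.

The strip on which $|a^\top h|<\|h\|_s/10$ covers an area of at most $\sqrt2/5$ of this square. The part of the square on one of its two sides therefore has area at least $1/3$. That part is described by five halfspaces, so by Lemma 3 it contains at least $cm/s$ samples.

For these samples, $0<q_i\le2R/s$ and $p_i=z_\parallel g_i+\|z_\perp\|b_i^\top w\le5\|z\|_s$. Also $p_i>0$, by the assumptions on $z$ and because $0<g_i\le2$ and $b_i^\top w\ge3$. Hence $\omega_i\ge e^{-2\max(p_i,q_i)}\ge e^{-10\|z\|_s-4R/s}$. All other terms of $D(z)=\frac1m\sum_i\omega_i(a_i^\top h)^2$ are nonnegative. ∎

**Lemma 6 (small loss forces alignment).** *There is a numerical constant $c_*>0$ such that, for $s\in\mathcal S$ with $s\le R$,*
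$$\mathcal L(z)\le c_*/s\quad\Longrightarrow\quad z_\parallel\ge s/4\ \text{ and }\ \|z_\perp\|\le6z_\parallel/s.$$

*Proof.* If $z_\parallel<s/4$, then $p\le1/2$ and $q\ge1$ on the set $\{1\le sg\le2,\ b^\top w\le0\}$. If $z_\parallel\ge s/4$ and $\|z_\perp\|>6z_\parallel/s$, then $p\ge4z_\parallel/s\ge1$ and $q<0$ on the set $\{-2\le sg\le-1,\ b^\top w\ge1\}$.

Each set has probability at least $c/s$. By Lemma 3, in either case at least $cm/s$ residuals have magnitude at least $f(1)-f(1/2)$. This gives $\mathcal L(z)>c_*/s$ for a suitable $c_*$. ∎

*Choice of constants.* Set $\delta=\min\{1/100,\ c_*/(4C_*)\}$. Take $B\ge3$ large enough for Lemmas 5 and 6, and for Steps II and III with this $\delta$. Set $c_1=1/(2B^5)\le1/100$ and assume $m\ge3B^5n$. The constant $c_0\le1$ is chosen last.

### A.3 Step II: The first iteration

We have $z_1=\frac7{2m}\sum_iy_ia_i$. Gaussian integration by parts gives $\mathbb Ez_1=\zeta u$, where
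$$\zeta=\frac72R\,\mathbb Ef'(Rg)=\frac7{2\sqrt{2\pi}}\int_0^\infty e^{-t-t^2/(2R^2)}dt.$$
Therefore $c\min(R,1)\le\zeta\le\min(7R/4,\,1.4)$ and $\zeta\ge1.39(1-R^{-2})$.

Note that $0\le y_i\le\min(R,1)(1+|g_i|)$. Bernstein's inequality controls $\sum_iy_ig_i$ and gives $\sum_iy_i^2\le Cm\min(R,1)^2$. Conditionally on the $g_i$, the vector $\sum_iy_ib_i$ is Gaussian with covariance $(\sum_iy_i^2)(I-uu^\top)$. Hence, with probability at least $1-Ce^{-cn}$,
$$\|z_1-\zeta u\|\le C\min(R,1)\sqrt{n/m}\le\delta\zeta/4,$$
where the last inequality holds for large $B$.

To leave room for noise, we use only the weaker bound
$$\|z_1-\zeta u\|\le\delta\zeta/2.\tag{8}$$
It implies $\|(z_1)_\perp\|\le\delta$, $\|z_1\|\le2$ and $\|z_1\|^2<2\langle z_1,x\rangle$. If $R\ge10$, it also implies $(z_1)_\parallel\ge4/3$. The rest of the proof is deterministic.

### A.4 Step III: Growth along the signal

Suppose that $\tau>1$. Then $1<\rho\le c_1(1+R)$, so $R>99$. Call $z$ *aligned* if $z_\parallel\ge4/3$ and $\|z_\perp\|\le\delta$. By Step II, $z_1$ is aligned.

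Let $z$ be aligned with $1+\|z\|<\rho$. Put $r=\|z\|\le R/100$ and $\varphi=1/(\sqrt{2\pi}\,r)$. The density of $p$ at $t$ lies between $\varphi(1-t^2/(2r^2))$ and $\varphi$.

*The population gradient.* The angle between $z$ and $x$ is at most $\pi\delta/(2r)$. Consequently,
$$\mathbb E[(1-y)\mathbf 1_{p>0}]\le\mathbb E[e^{-q}\mathbf 1_{q>0}]+\mathbb P(p>0,\ q\le0)\le\frac1{\sqrt{2\pi}R}+\frac\delta{4r}\le\frac\varphi{50}.\tag{9}$$
Almost surely $\psi=((1-y)e^{-p}-e^{-2p})\mathbf 1_{p>0}$. Since $\langle z,G(z)\rangle=\mathbb E[\psi p]$, the density bounds and (9) give
$$\frac\varphi4\ \ge\ -\langle z,G(z)\rangle\ \ge\ \varphi\Big(\frac14-\frac3{16r^2}-\frac1{50}\Big)\ \ge\ \frac\varphi{10}.$$

For the transverse part, condition on $g$ and integrate by parts in the direction $z_\perp$. As a function of $p$, $\psi$ jumps by $-y$ at zero. We obtain $G(z)_\perp=\lambda\varphi z_\perp$, where
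$$\lambda\varphi=\mathbb E\big[(2e^{-2p}-(1-y)e^{-p})\mathbf 1_{p>0}\big]-\varphi\,\mathbb E[y\mid p=0].$$
(If $z_\perp=0$, then $G(z)_\perp=0$ and the identity is trivial.) Given $p=0$, the variable $q$ is centered Gaussian, so $\mathbb E[y\mid p=0]\le1/2$. Thus
$$1\ \ge\ \lambda\ \ge\ 1-\frac1{4r^2}-\frac1{50}-\frac12\ \ge\ \frac13.$$

*The empirical gradient.* Let $s$ be the largest power of two not exceeding $z_\parallel$. Then $s<\rho\le c_1m/n$, so $s\in\mathcal S$. Moreover $z\in\mathcal C_s$, $r\le3s$ and $\|z\|_s\le3$. For large $B$, Lemma 4 gives
$$\|(\nabla\mathcal L(z)-G(z))_\perp\|\le\frac{\delta\varphi}{20},\qquad|\langle z,\nabla\mathcal L(z)-G(z)\rangle|\le\frac{\delta\varphi}{20}.\tag{10}$$
We choose $B$ so that both bounds hold with a factor of two to spare. We can now write
$$\langle z,\nabla\mathcal L(z)\rangle=-\alpha\varphi,\qquad\nabla\mathcal L(z)_\perp=\varphi(\lambda z_\perp+w),$$
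with $\alpha\in[0.09,0.26]$ and $\|w\|\le\delta/20$. It follows that $z_\parallel\nabla\mathcal L(z)_\parallel=-\alpha'\varphi$, where
$$\alpha'=\alpha+\lambda\|z_\perp\|^2+\langle z_\perp,w\rangle\in[0.08,0.27].$$

*One iteration.* Put $\mu'=\mu(1+r)\varphi\in[\mu/3,\mu]$. The update (1) with $v_t=z$ produces
$$z^+_\perp=\big(1-\mu'(\lambda-\beta\alpha)\big)z_\perp-\mu'w,\qquad z^+_\parallel=z_\parallel+\mu'\Big(\beta\alpha z_\parallel+\frac{\alpha'}{z_\parallel}\Big).$$
Since $1/20\le\lambda-\beta\alpha\le1$, we obtain
$$\|z_\perp^+\|\le\delta,\qquad z_\parallel+\frac\mu{40}\Big(\beta z_\parallel+\frac1{z_\parallel}\Big)\le z^+_\parallel\le2z_\parallel.$$
The iterates therefore remain aligned through time $\tau$. At each step $z_\parallel^2$ increases by at least $\mu/20$. If $\beta=1$, then $z_\parallel$ also grows by a factor of at least $1+\mu/40$. As $\rho\le1+R$, this proves both bounds on $\tau$.

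Put $v=z_\tau$ and $\nu=1+\|v\|$. We have
$$\|v_\perp\|\le\delta,\qquad\|v\|^2<2\langle v,x\rangle,\qquad\rho\le\nu\le\max(3,2\rho).\tag{11}$$
For $\tau>1$, this follows from alignment and $v_\parallel\le2\|z_{\tau-1}\|\le R/50$. For $\tau=1$, it follows from Step II.

### A.5 Step IV: Geometric convergence

Constants may now depend on the fixed numbers $\delta$ and $B$. By (2) and (11),
$$\nu\le3(1+R),\qquad\nu\le m/(B^5n),\qquad R/\nu\le C(1+Rn/m).\tag{12}$$
Let $s\in\mathcal S$ be the largest power of two not exceeding $\nu$. From time $\tau$ on, the update is $z^+=z-\mu M\nabla\mathcal L(z)$, with the fixed matrix $M=\nu(I+\beta vv^\top)$. Define
$$|d|^2=d^\top M^{-1}d,\qquad|d|_*^2=d^\top Md,\qquad\kappa=\nu^{2(1-\beta)}.$$
We claim that
$$c\|d\|_s^2/s\le|d|^2\le C\kappa\|d\|_s^2/s,\qquad\|M\|\le\nu^3,\qquad\|M\|\,|x|^2\le CR^2.\tag{13}$$
For $\beta=0$ this is immediate. For $\beta=1$, we have $|v^\top d-v_\parallel d_\parallel|\le\|d_\perp\|$ and $v_\parallel\le\nu\le2+v_\parallel$. Hence $\|d\|^2+(v^\top d)^2$ is within constant factors of $\|d\|_{s,*}^2$, and duality gives the first claim. The second is immediate, and the third follows from $\|x\|_s=R/s$.

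We distinguish **Case 1**, $\nu\le1/\delta$, from **Case 2**, $\nu>1/\delta$. Call $z$ *admissible* if $|z-x|<|x|$ and, in Case 2, also $\mathcal L(z)\le4C_*/\nu$.

The point $v$ is admissible. Indeed, it is an eigenvector of $M$, so (11) gives
$$|x|^2-|v-x|^2=\frac{2\langle v,x\rangle-\|v\|^2}{\nu(1+\beta\|v\|^2)}>0.$$
In Case 2 we also have $s\le\nu\le2\rho\le R$ and $v\in\mathcal C_s$, so $\mathcal L(v)\le2C_*/\nu$ by Lemma 2.

**Lemma 7.** *There are a convex set $\mathcal U\ni x$ and a number $E=Ce^{CRn/m}\ge1$ such that:*

*(i) $Q_z(d)\le C|d|^2$ for all $z\in\mathcal U$ and all $d$;*

*(ii) $z+d\in\mathcal U$ whenever $z$ is admissible and $\nu|d|^2\le c$;*

*(iii) $D(z)\ge|z-x|^2/(\kappa E)$ for all admissible $z$.*

*Proof.* An admissible $z$ is nonzero and satisfies $|z|\le2|x|$ and $z^\top M^{-1}x>0$. By (13), $\|z\|\le CR$. In each case we will also show that
$$z_\parallel\ge-\|z_\perp\|,\qquad\|z\|_s\le CR/\nu.\tag{14}$$
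Then (iii) follows from Lemma 5, (12) and (13).

*Case 1.* Take $\mathcal U=\mathbb R^n$. Part (i) follows from (3) and $\|M\|\le\delta^{-3}$, and (ii) is trivial. We have
$$\nu M^{-1}=I-\frac{\beta vv^\top}{1+\beta\|v\|^2}.$$
The inequality $z^\top M^{-1}u>0$ therefore reads
$$(1+\beta\|v_\perp\|^2)z_\parallel>\beta v_\parallel\langle z_\perp,v_\perp\rangle.$$
The right side is at least $-\nu\delta\|z_\perp\|\ge-\|z_\perp\|$. Also $\|z\|_s\le\|z\|\le CR\le CR/(\delta\nu)$. This proves (14).

*Case 2.* Let $s'$ be the largest power of two not exceeding $\delta\nu$. Then $s'\in\mathcal S$, $s'\le R$ and $\delta s/2\le s'\le s$. Take $\mathcal U=\mathcal C_{s'}$, which is convex and contains $x$. Part (i) follows from Lemma 2 and (13).

By the choice of $\delta$, an admissible $z$ has $\mathcal L(z)\le c_*/s'$. Lemma 6 gives $z_\parallel\ge s'/4$ and $\|z_\perp\|\le6z_\parallel/s'$. Together with $\|z\|\le CR$, this proves (14).

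For (ii), choose $c$ so small that $\|d\|_{s'}\le1/8$, using (13). Then
$$(z+d)_\parallel\ge z_\parallel/2\ge s'/8,\qquad\|(z+d)_\perp\|\le7z_\parallel/s'\le14(z+d)_\parallel/s'.$$
Hence $z+d\in\mathcal C_{s'}$. ∎

Let $z$ be admissible, and let $d=-\mu M\nabla\mathcal L(z)$, so that $|d|=\mu|\nabla\mathcal L(z)|_*$. By (5) and Lemma 7,
$$|\nabla\mathcal L(z)|_*^2\le C\min\{D(z),\mathcal L(z)\}.\tag{15}$$
For small $c_0$, it follows that
$$|h+d|^2=|h|^2-2\mu D(z)+\mu^2|\nabla\mathcal L(z)|_*^2\le|h|^2-\mu D(z)\le\Big(1-\frac\mu{\kappa E}\Big)|h|^2.$$
In Case 2, (15) also gives $\nu|d|^2\le C\mu^2$. The segment from $z$ to $z+d$ then lies in $\mathcal U$, and (6) gives
$$\mathcal L(z+d)\le\mathcal L(z)-(\mu-C\mu^2)|\nabla\mathcal L(z)|_*^2\le\mathcal L(z).$$
Thus $z+d$ is admissible in both cases. Induction from $z_\tau=v$ yields
$$\|z_t-x\|^2\le\|M\|\,|x|^2\Big(1-\frac\mu{\kappa E}\Big)^{t-\tau}.$$
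For $\beta=0$, the prefactor equals $R^2$ and $\kappa\le9(1+R)^2$. For $\beta=1$, the prefactor is at most $CR^2$ and $\kappa=1$. This proves Theorems 1 and 2. ∎

## Appendix B. Proof of Theorem 3

We work on the same event and continue to write $\mathcal L$ for the noiseless loss. The noisy gradient is $\nabla\mathcal L(z)+\Xi(z)$, where $\Xi(z)=-\frac1m\sum_i\xi_if'(p_i)a_i$. By Cauchy–Schwarz,
$$|\langle\Xi(z),d\rangle|\le\sigma\sqrt{Q_z(d)}.\tag{16}$$
Given any small numerical constant $\eta>0$, taking $C_2$ large ensures that
$$E\sigma\le\eta\min(R,1)/\sqrt{1+R}.\tag{17}$$

*Steps II and III.* By (3) and (16), noise moves $z_1$ by at most $21\sigma\le\delta\zeta/4$, so (8) still holds. In Step III, (16) and Lemma 2 give $\|\Xi(z)\|_{s,*}\le C\sigma/\sqrt s\le C\eta/s$, because $s\le R$. Hence (10) holds for the noisy gradient. The bound on $\tau$, the properties (11), the admissibility of $v$ and Lemma 7 all follow as before.

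*Step IV.* Now $\kappa=1$. Let $z$ be admissible and put $d=-\mu M(\nabla\mathcal L(z)+\Xi(z))$. By (16) and Lemma 7, $|\Xi(z)|_*\le C\sigma$. Using (15), Lemma 7(iii) and Young's inequality, we get
$$
\begin{aligned}
|h+d|^2&\le|h|^2-2\mu D(z)+C\mu\sigma|h|+C\mu^2\big(D(z)+\sigma^2\big)\\
&\le\Big(1-\frac\mu{2E}\Big)|h|^2+\frac\mu{2E}\,CE^2\sigma^2.
\end{aligned}\tag{18}
$$
By (12) and (13), $|x|^2\ge R^2/\nu^3\ge c\min(R,1)^2/(1+R)$. For small $\eta$, (17) gives $CE^2\sigma^2<|x|^2$, and so $|h+d|<|x|$.

In Case 2 we must also control the loss. We have $\nu|d|^2\le C\mu^2\nu(\mathcal L(z)+\sigma^2)\le C\mu^2$, so the step stays in $\mathcal U$. By (6) and Young's inequality,
$$\mathcal L(z+d)\le\mathcal L(z)-\frac\mu4|\nabla\mathcal L(z)|_*^2+C\mu\sigma^2.$$
Applying (6) at $x$, along the segment from $x$ to $z$ in $\mathcal U$, gives $\mathcal L(z)\le C|h|^2$. Lemma 7(iii) gives $|\nabla\mathcal L(z)|_*\ge|h|/E$. Therefore
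$$\mathcal L(z+d)\le\Big(1-\frac{c\mu}{E^2}\Big)\mathcal L(z)+\frac{c\mu}{E^2}\,CE^2\sigma^2\le\frac{4C_*}\nu,$$
where the last inequality uses (12) and (17).

All iterates from time $\tau$ on are thus admissible. Iterating (18) and using (13) gives
$$\|z_t-x\|^2\le CR^2\Big(1-\frac\mu{2E}\Big)^{t-\tau}+C\nu^3E^2\sigma^2.$$
The last term is at most $\Delta^2$ when $C_2$ is large. ∎

## Appendix C. Proof of Theorem 4

We may assume $n\ge10$, by enlarging $C$ in the probability bound. Put $\Lambda=Rn/m$ and $\theta=\max(n/m,1/R)\le1$. Then $1\le R\theta\le1+\Lambda$ and $m\theta\ge n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of
$$H=\frac1m\sum_{i:\,g_i>0}e^{-2Rg_i}a_ia_i^\top.$$
Each event below fails with probability at most $Ce^{-cn}$.

*The largest eigenvalue.* Fix a unit vector $w\perp u$. By Bernstein's inequality, at least $cm\theta$ indices satisfy $0<g_i\le\theta/4$ and $|b_i^\top w|\ge1$. Hence
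$$\lambda_1\ge c\theta e^{-R\theta/2}\ge cR^{-1}e^{-\Lambda/2}.\tag{19}$$

*The two smallest eigenvalues.* The set $J=\{i:0<g_i\le n/m\}$ has expected size at most $0.4n$, so we may assume $|J|\le n/2$. For $g_i>n/m$ we have $e^{-2Rg_i}\le e^{-\Lambda}e^{-g_i/\theta}$. Apply Lemma 2 with $s=1/\theta$. Every $d$ orthogonal to all $a_i$ with $i\in J$ then satisfies
$$d^\top Hd\le e^{-\Lambda}Q_{u/\theta}(d)\le C_*\theta e^{-\Lambda}\|d\|_{1/\theta}^2.\tag{20}$$
Those $d$ that are also orthogonal to $u$ form a subspace of dimension at least two. Thus $\lambda_{n-1}\le C_*\theta e^{-\Lambda}$.

Conditionally on the $g_i$, the rows $b_i$ with $i\in J$ form a standard Gaussian matrix on $u^\perp$. If $J$ is nonempty, its $|J|$ singular values are at least $c\sqrt n$. So there is $w_0\perp u$ with $b_i^\top w_0=-g_i$ for all $i\in J$ and $\|w_0\|\le Cn/m\le C\theta$. If $J$ is empty, take $w_0=0$.

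The vector $d=u+w_0$ has $\|d\|\ge1$ and $\|d\|_{1/\theta}\le C\theta$, so (20) gives $\lambda_n\le C\theta^3e^{-\Lambda}$. Since $\theta\le(1+\Lambda)/R$,
$$\lambda_{n-1}\le CR^{-1}e^{-3\Lambda/4},\qquad\lambda_n\le\bar\lambda:=CR^{-3}e^{-3\Lambda/4}.\tag{21}$$

*Conclusion.* If a matrix $T$ has eigenvalues $0\le\ell\le\ell'$ with $\ell'>0$, then $I-\mu T$ has spectral radius at least $1-2\ell/\ell'$ for every $\mu>0$. Part (a) now follows from (19) and (21).

For (b), the matrix $(I+vv^\top)H$ has the same eigenvalues as $H+H^{1/2}vv^\top H^{1/2}$. By interlacing, the largest is at least $\lambda_1$ and the smallest is at most $\lambda_{n-1}$. Apply (19) and (21) again.

For (c), let $d$ be a unit eigenvector for $\lambda_n$. Then $2\mathcal L(x+td)=\lambda_nt^2+o(t^2)$ as $t\to0$. For all sufficiently small $\sigma$, the signal $x'=x+\sigma d/(2\sqrt{\bar\lambda})$ has both stated properties. ∎
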